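\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\R}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\DD}{\mathbb D}
\newcommand{\calC}{\mathcal C}
\newcommand{\calD}{\mathcal D}
\newcommand{\calL}{\mathcal L}
\newcommand{\calM}{\mathcal M}

\begin{document}

\title[Partial regularity with respect to signal to noise ratio]
{Partial regularity of the likelihood ratio and of the conditional
expectations with respect to signal to noise ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract:} {\small Let $U_\la=I_W+u_\la$ be a family of adapted
perturbations of identity on the classical Wiener space whose Girsanov
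exponentials have mean one, and let $L_\la$ be the density of the law of
$U_\la$. \"Ust\"unel obtained the absolute continuity of $\la\to L_\la$,
with an exponential formula, from an integrability condition involving the
resolvent of $\nabla u_\la$. We show that if $u_\la$ has two Sobolev
derivatives, jointly in the path and the parameter, then, with no condition
on the resolvent, the formula holds almost surely on every interval avoiding
a random closed set $\Sigma$ of Lebesgue measure zero. If the family is
smooth in the sense of the Malliavin calculus, then $L_\la(x)$ and the
conditional expectations $E[F|U_\la=x]$ of smooth functionals are $C^\infty$
in $\la$ outside $\Sigma$, and the first order condition, with any exponent
larger than one, already makes $\Sigma$ empty. If $u_\la=\la u$, with $u$
smooth and bounded and $E\exp(\frac12\la_c^2\|\nabla u\|_2^2)<\infty$, then
$\Sigma$ does not meet $[-\la_c,\la_c]$, and its dimension in $[-\La,\La]$
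is at most $1-\la_c^2/\La^2$ for $\La>\la_c$. Examples show that the
threshold and the dimension bound are both optimal. With one Sobolev
derivative, we prove that $L_\la$ is differentiable in probability and that
the unweighted $L^1$ condition is necessary for its absolute continuity in
$L^1$.}

\tableofcontents

\section{\bf Introduction}

\noindent
The receiver of a Gaussian channel observes one path $x$ and computes from
it a likelihood ratio and some conditional expectations. These depend on the
signal to noise ratio $\la$, and it is natural to ask how regular this
dependence is when $x$ is kept fixed. For a signal independent of the noise,
derivatives in $\la$ can be computed from the Bayes formula; they lead to the
relation between mutual information and quadratic error and to the
smoothness of the latter (cf.\ \cite{GSV,GWSV,Z}). Channels with feedback
are treated in \cite{HS}, where differentiability in the parameter is among
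the hypotheses.

We consider a signal which is an adapted functional of the noise. On the
classical Wiener space $(W,H,\mu)$, let
$$
U_\la(t,w)=W_t(w)+\int_0^t\dot u_\la(s,w)\,ds,\qquad
L_\la=\frac{dU_\la\mu}{d\mu}.
$$
Throughout the paper $u_\la$ has a Sobolev derivative $\nabla u_\la$ and a
derivative $u'_\la$ with respect to $\la$, and its Girsanov exponential
$\rho_\la$ has mean one. Put $\xi_\la=(I_H+\nabla u_\la)^{-1}u'_\la$. The
main result of \"Ust\"unel \cite[Theorem 3]{U11} says that the condition
\begin{equation}\label{old}
E\int_a^b(1+\rho_\la)\,\big|E[\delta\xi_\la|U_\la]\big|^p\,d\la<\infty,
\qquad p\ge1,
\end{equation}
implies the almost sure absolute continuity of $\la\to L_\la$ and the formula
\begin{equation}\label{exp}
L_b(x)=L_a(x)\exp\int_a^bE[\delta\xi_\la|U_\la=x]\,d\la .
\end{equation}
In that paper each conditional expectation requires a further condition of
this type, and infinite differentiability requires an infinite sequence of
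them \cite[Theorems 4 and 7]{U11}. These conditions are restrictive, because
the general bound for the resolvent, due to Carleman, is of the order of
$\exp\frac12\|\nabla u_\la\|_2^2$. For shifts which are $C^1$ along whole
Cameron--Martin fibres one can use instead the inverse function theorem, as
\"Ust\"unel and Zakai do in \cite[Lemma 3]{UZ}, but Sobolev regularity does
not imply this property. We know of no later improvement of the result of
\cite{U11}.

Our purpose is to describe what happens without (\ref{old}). We prove that,
as soon as $u_\la$ has two Sobolev derivatives jointly in $(\la,w)$, there
is a random closed set $\Sigma(x)$ of Lebesgue measure zero such that
(\ref{exp}) holds on every interval which avoids $\Sigma(x)$. No moment of
the resolvent is assumed. If the family $u_\la$ is smooth in the sense of
the Malliavin calculus, then $L_\la(x)$ and $E[F|U_\la=x]$, for smooth $F$,
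are $C^\infty$ outside $\Sigma(x)$. For such families integrability serves
only to control the size of $\Sigma$. The single condition (\ref{old}), with
any $p>1$, makes it empty, so that the higher order conditions of \cite{U11}
are not needed. In the model $u_\la=\la u$, with $u$ smooth and bounded, the
hypothesis $E\exp(\frac12\la_c^2\|\nabla u\|_2^2)<\infty$ gives almost surely
$$
\Sigma\cap[-\la_c,\la_c]=\emptyset,\qquad
\dim\big(\Sigma\cap[-\La,\La]\big)\le1-\frac{\la_c^2}{\La^2}
\quad(\La>\la_c).
$$
Neither assertion can be improved. With positive probability, the likelihood
ratio may have infinite variation around each point of a Cantor set lying
just beyond any given $\La>\la_c$, with dimension as close as we wish to the
above bound. The picture resembles that of stochastic flows, where a moment
of the derivative flow prevents the explosion of curves (Li \cite{Li}) and
smoothness of the coefficients does not (Li and Scheutzow \cite{LS}).

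Section \ref{S-Bas} uses only one Sobolev derivative. We show there that
$L_\la$ is always differentiable in probability and that the unweighted form
of (\ref{old}), with $p=1$, is necessary for its absolute continuity in
$L^1(\mu)$. The tool is a pointwise inequality of Ambrosio, Bru\`e and
Trevisan \cite{ABT}, which we use in the spirit of Crippa and De Lellis
\cite{CDL}. The partial regularity theorem is proved in Section \ref{S-Par},
and the size of $\Sigma$ is estimated in Section \ref{S-Dim}. Section
\ref{S-Ex} contains the examples.

\section{\bf Preliminaries and notation}

\noindent
Let $W=C_0([0,1],\R^d)$, with Wiener measure $\mu$ and Cameron--Martin space
$H$. For $h\in H$ we put $\pi_th=h(\cdot\wedge t)$. If $X$ is a separable
Hilbert space, $\DD_{p,k}(X)$ is the Sobolev space of $X$-valued functionals
with $k$ derivatives in $L^p(\mu)$, $p>1$, and $\DD(X)$ is the intersection
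of all these spaces (cf.\ \cite{U95}). We write $\nabla_hF=(\nabla F)h$,
$\|\cdot\|_2$ for the Hilbert--Schmidt norm and $P_s=e^{-s\calL}$ for the
Ornstein--Uhlenbeck semigroup. The derivative is local: $\nabla F=0$ almost
surely on $\{F=0\}$.

The space $L^p_a(\mu,H)$ consists of the $\eta\in L^p(\mu,H)$ whose Lebesgue
density $\dot\eta$ is adapted. For $\eta\in L^0_a(\mu,H)$, $\delta\eta$ is
the It\^o integral of $\dot\eta$ and
$\rho(-\delta\eta)=\exp(-\delta\eta-\frac12|\eta|_H^2)$. With $p'=p/(p-1)$,
\begin{equation}\label{dual}
E[\nabla_\eta F]=E[F\,\delta\eta],\qquad
F\in\DD_{p,1},\ \eta\in L^{p'}_a(\mu,H).
\end{equation}
If $u\in\DD_{p,1}(H)$ is adapted, $\nabla u$ is quasi-nilpotent. The Neumann
series shows that $(I_H+\nabla u)^{-1}$ preserves $L^0_a(\mu,H)$, and the
Carleman inequality (\cite[XI.6.28]{DS}, cf.\ \cite[Section 2.1]{UZ}) gives
\begin{equation}\label{carl}
\|(I_H+\nabla u)^{-1}\|\le\exp\tfrac12\big(1+\|\nabla u\|_2^2\big).
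\end{equation}
A \emph{step field} is an $\eta$ whose density, on each interval
$(t_i,t_{i+1}]$ of a finite partition, is a function of finitely many $W_s$,
$s\le t_i$. Step fields are dense among the adapted elements of
$\DD_{p,1}(H)$, whether these functions are required to be polynomials or to
be $C_b^\infty$. Indeed, it suffices to replace $\dot u$ on each dyadic
interval by its mean over the preceding one and to approximate the
coefficients.

We shall use the following result (\cite[Theorem 3]{UZ},
\cite[Proposition 1]{U09}).

\begin{theorem}\label{T-UZ}
Let $u\in L^2_a(\mu,H)$ with $E[\rho(-\delta u)]=1$. If $U=I_W+u$ has a
measurable almost sure left inverse $V$, then $U\circ V=I_W$ almost surely,
$V=I_W+v$ with $v\in L^0_a(\mu,H)$, and $dV\mu/d\mu=\rho(-\delta u)$.
\end{theorem}

\noindent
In this situation $v=-u\circ V$, and approximation by step fields gives
\begin{equation}\label{comp}
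(\delta\eta)\circ V=\delta(\eta\circ V)+(\eta\circ V,v)_H,\qquad
\eta\in L^0_a(\mu,H).
\end{equation}
Consequently
\begin{equation}\label{dens}
\frac{dU\mu}{d\mu}=\frac1{\rho(-\delta u)\circ V}=\rho(-\delta v),\qquad
E[F|U=x]=F(V(x)).
\end{equation}

The parameter $\la$ runs over an open interval $I$, and $J$ always denotes a
compact subinterval of positive length. Our standing hypothesis is the
following.

\medskip\noindent
{\bf (H)} \emph{The map $\la\to u_\la$ is differentiable from $I$ to
$L^2_a(\mu,H)$. There is $p>1$ such that, for every $\la$,
$u_\la\in\DD_{p,1}(H)$ and $\rho_\la=\rho(-\delta u_\la)$ has mean one.}

\medskip\noindent
The field $\xi_\la=(I_H+\nabla u_\la)^{-1}u'_\la$ then belongs to
$L^0_a(\mu,H)$, so that $\delta\xi_\la$ is defined without any integrability
assumption. We often omit the index $\la$.

\section{\bf Basic results}\label{S-Bas}

\noindent
The first inequality below and the method of its proof are those of
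\cite{ABT}. We give the argument because we need its causal form.

\begin{lemma}\label{L-two}
Let $p>1$. For each $F\in\DD_{p,1}(X)$ there are $g_F\ge0$, with
$\|g_F\|_{L^p}\le C_p\|F\|_{p,1}$, and a Borel set of full measure such that
\begin{equation}\label{two}
|F(w+h)-F(w)|\le\big(g_F(w)+g_F(w+h)\big)|h|_H
\end{equation}
whenever $h\in H$ and $w,w+h$ lie in this set. If $X=H$ and $F$ is adapted,
we have moreover, for all $t\in[0,1]$,
\begin{equation}\label{two-t}
|\pi_t(F(w+h)-F(w))|_H\le\big(g_F(w)+g_F(w+h)\big)|\pi_th|_H .
\end{equation}
\end{lemma}

\begin{proof}
Fix $r\in(1,p)$ and put $\calM\phi=\sup_{s>0}P_s\phi$, where $P_s$ is defined
everywhere by the Mehler formula. For a polynomial $F$, let
$$
g_F=3\,\calM|\calL^{1/2}F|+e^{1/(4r-4)}\big(\calM\|\nabla F\|_2^r\big)^{1/r}.
$$
The bound on $\|g_F\|_{L^p}$ follows from the Meyer inequalities and from the
boundedness of $\calM$ on $L^q(\mu)$, $q>1$ \cite[p.~73]{St}. One checks on
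each chaos that
$$
F-P_sF=\int_0^\infty k_s(\tau)P_\tau\calL^{1/2}F\,d\tau,\qquad
k_s(\tau)=\frac{\tau^{-1/2}-(\tau-s)^{-1/2}1_{\{\tau>s\}}}{\sqrt\pi}.
$$
As $\int|k_s|=4\sqrt{s/\pi}$, we get $|F-P_sF|\le3\sqrt s\,\calM|\calL^{1/2}F|$.
Next, $\|\nabla P_sF\|_2\le P_s\|\nabla F\|_2$, and the Cameron--Martin
theorem and the H\"older inequality give, for $\phi\ge0$ and $0\le\tau\le1$,
$$
P_s\phi(w+\tau h)\le(P_s\phi^r(w))^{1/r}
\exp\frac{|h|_H^2}{2(r-1)(e^{2s}-1)}.
$$
Take $s=|h|_H^2$ and integrate $\nabla P_sF$ along the segment from $w$ to
$w+h$. This proves (\ref{two}) for all $w$ and $h$.

If $F$ is a polynomial step field, then $\pi_tF$ and $g_{\pi_tF}$ depend only
on the path up to time $t$, and $g_{\pi_tF}\le g_F$. Hence (\ref{two-t})
follows from (\ref{two}) applied to $\pi_tF$ and $\pi_th$. Finally
$|g_F-g_G|\le g_{F-G}$, so $F\to g_F$ extends continuously to $\DD_{p,1}(X)$.
Both inequalities pass to the limit on the set where an approximating
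sequence $(F_n,g_{F_n})$ converges.
\end{proof}

\begin{lemma}\label{L-stab}
Let $u\in\DD_{p,1}(H)$ be adapted and $U=I_W+u$. There are increasing Borel
sets $B_n$, with $\mu(B_n)\to1$, and constants $C_n$ such that
$$
|h|_H\le C_n|U(w+h)-U(w)|_H\qquad\text{if }h\in H\text{ and }w,w+h\in B_n.
$$
\end{lemma}

\begin{proof}
Choose $C_b^\infty$ step fields $\eta_n$ with
$\mu\{g_{u-\eta_n}>1/4\}\le2^{-n}$. Let $B_n$ be
$\bigcap_{k\ge n}\{g_{u-\eta_k}\le1/4\}$, with the exceptional sets of Lemma
\ref{L-two} removed. Let $(t_i)$ be the partition of $\eta_n$. Since the
coefficients of $\eta_n$ are Lipschitz, (\ref{two-t}) gives a constant $c_n$
such that
$$
|\pi_{t_{i+1}}h|_H\le|U(w+h)-U(w)|_H+\tfrac12|\pi_{t_{i+1}}h|_H
+c_n|\pi_{t_i}h|_H .
$$
As $\pi_0h=0$, the claim follows by induction on $i$.
\end{proof}

The equality $U(w)=U(w')$ forces $w'-w\in H$. Hence $U$ is injective on
$\bigcup B_n$ and has a Borel left inverse there, by the Lusin--Souslin
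theorem. Under (H), Theorem \ref{T-UZ} and (\ref{dens}) therefore apply to
every $U_\la$. We denote its inverse by $V_\la=I_W+v_\la$ and put
$$
S_\la(x)=(\delta\xi_\la)(V_\la(x))=E[\delta\xi_\la|U_\la=x].
$$

\begin{theorem}\label{T-first}
Assume {\rm(H)}.
\begin{enumerate}
\item At every $\la\in I$ we have, with derivatives taken in probability,
$$
\frac{d}{d\la}L_\la=L_\la S_\la,\qquad
\frac d{d\la}E[F|U_\la=x]=-E[\nabla_{\xi_\la}F|U_\la=x]
$$
for any $F\in\DD_{q,1}(X)$, $q>1$.
\item The total variation on $J$ of the curve $\la\to L_\la\in L^1(\mu)$ is
at least $E\int_J|\delta\xi_\la|\,d\la$.
\item Suppose that $\xi_\la\in L^{p'}(\mu,H)$ for almost all $\la\in J$. Then
these two quantities are equal, and the curve is absolutely continuous if
and only if they are finite. In that case $L$ has a version with absolutely
continuous paths, and {\rm(\ref{exp})} holds for all $a,b\in J$, for almost
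every $x$ such that $\int_J|S_\la(x)|\,d\la<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\la$ and let $\eps\to0$ along a sequence. Put $w=V_\la(x)$,
$w_\eps=V_{\la+\eps}(x)$ and $h_\eps=w_\eps-w\in H$. The symbols $O$ and $o$
are understood in probability. The densities $\rho_{\la+\eps}$ of the
$w_\eps$ converge in probability to $\rho_\la$ and all have mean one. They
are thus uniformly integrable, that is,
\begin{equation}\label{ui}
\sup_\eps\mu\{w_\eps\in A\}\to0\quad\text{as }\mu(A)\to0 .
\end{equation}
Since $U_{\la+\eps}(w_\eps)=x=U_\la(w)$, we obtain from (\ref{ui})
\begin{equation}\label{incr}
U_\la(w_\eps)-U_\la(w)=-(u_{\la+\eps}-u_\la)(w_\eps)
=-\eps u'_\la(w_\eps)+o(\eps).
\end{equation}
Lemma \ref{L-stab} and (\ref{ui}) now give $|h_\eps|_H=O(\eps)$. By the Lusin
theorem and (\ref{ui}), it follows that $u'_\la(w_\eps)\to u'_\la(w)$ in
probability.

Let $F\in\DD_{q,1}(X)$ be the limit of $C_b^\infty$ cylindrical maps $F_n$.
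By (\ref{two}),
\begin{multline*}
|F(w_\eps)-F(w)-\nabla F(w)h_\eps|\\
\le\big(g_{F-F_n}(w)+g_{F-F_n}(w_\eps)+\|\nabla(F-F_n)(w)\|_2\big)|h_\eps|_H
+C_n|h_\eps|_H^2 .
\end{multline*}
The bracket tends to zero in probability as $n\to\infty$, uniformly in
$\eps$. Hence
\begin{equation}\label{taylor}
F(w_\eps)-F(w)=\nabla F(w)h_\eps+o(\eps).
\end{equation}
Taking $F=u_\la$ and comparing with (\ref{incr}), we get
$h_\eps/\eps\to-\xi_\la(w)$. Together with (\ref{taylor}), this is the formula
for the conditional expectations. It also says that $\la\to v_\la$ has the
derivative $-\xi_\la\circ V_\la$ in $L^0_a(\mu,H)$. The It\^o integral is
continuous on this space, so $\log L_\la=-\delta v_\la-\frac12|v_\la|_H^2$
has the derivative
$\delta(\xi_\la\circ V_\la)+(\xi_\la\circ V_\la,v_\la)_H$. This equals $S_\la$
by (\ref{comp}).

For the second claim, suppose that the variation is finite and let
$\omega(\la)$ be the variation up to $\la$. At each point where $\omega$ is
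differentiable, the first claim and the Fatou lemma give
$\omega'(\la)\ge E[L_\la|S_\la|]=E|\delta\xi_\la|$. It remains to integrate.

For the third claim we argue as in \cite{U11}. We may suppose that
$E\int_J|\delta\xi_\la|\,d\la$ is finite. If $f$ is cylindrical and
$C_b^\infty$, the function $\la\to E[fL_\la]=E[f\circ U_\la]$ is everywhere
differentiable. By (\ref{dual}), its derivative is, for almost all $\la$,
$$
E[(\nabla f\circ U_\la,u'_\la)_H]=E[\nabla_{\xi_\la}(f\circ U_\la)]
=E[f\circ U_\la\,\delta\xi_\la]=E[fL_\la S_\la].
$$
An everywhere differentiable function with integrable derivative is
absolutely continuous. Hence $L_b-L_a=\int_a^bL_\la S_\la\,d\la$ in
$L^1(\mu)$. This gives the upper bound for the variation and, by the Fubini
theorem, the required version. When $S(x)$ is integrable, this linear
equation has the unique solution (\ref{exp}).
\end{proof}

\begin{remark}\label{R-old}
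Let us compare with (\ref{old}). We have
$E[\delta\xi_\la|U_\la]=\delta\xi_\la$ and
$E|S_\la|=E[\rho_\la|\delta\xi_\la|]$, so the weighted part of (\ref{old}) is
replaced here by a pathwise condition. In \cite{U11}, $\delta$ is the
divergence, and accordingly we understand (\ref{old}) to include that
$\xi_\la\in L^r(\mu,H)$ for some $r>1$. The Doob and Burkholder inequalities
then give $E|\xi_\la|_H^q\le C_qE|\delta\xi_\la|^q$ for all $q>1$. For
$p\ge2$ the assumption $\xi_\la\in L^{p'}$ therefore follows from
(\ref{old}). For $p<2$ it is the condition which permits the use of
(\ref{dual}); it is not written in \cite{U11}, and we do not assert the third
claim without it. If $u_\la\in\DD_{p,1}(H)$ only for $\la$ in a set of full
measure, our proof gives the first claim along this set and the other two
unchanged.
\end{remark}

\section{\bf Partial regularity without integrability of the resolvent}
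\label{S-Par}

\noindent
Let $\calC_q(X)$ be the class of families $F=(F_\la,\la\in I)$ which are
continuous with values in $\DD_{q,1}(X)$ and $C^1$ with values in
$L^q(\mu,X)$. It is stable under composition with $C^1$ maps having a bounded
derivative, and under products of bounded elements. We call $F$
\emph{smooth} if it is a $C^\infty$ map from $I$ to $\DD(X)$. By two joint
Sobolev derivatives we mean the following hypothesis.

\medskip\noindent
{\bf (H2)} \emph{{\rm(H)} holds, and $u$, $u'$ and $\nabla u$ belong to
$\calC_p$ for some $p>1$.}

\medskip\noindent
For $u_\la=\la u$ this adds to (H) only that $u\in\DD_{p,2}(H)$. For a family
$Z$ we write
$$
\calD Z=Z'-\nabla_\xi Z,\qquad \widehat Z_\la=L_\la\,Z_\la\circ V_\la .
$$
Thus $\calD$ is a derivation, $E[Z_\la\,f\circ U_\la]=E[\widehat Z_\la f]$ and
$E|\widehat Z_\la|=E|Z_\la|$. We say that $Z\in\calC_q(X)$, $q>1$, is
\emph{admissible} if $\calD Z+Z\delta\xi$ is integrable on every $J\times W$
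and if, for all $a,b\in I$, almost surely,
\begin{equation}\label{transp}
\widehat Z_b-\widehat Z_a=\int_a^b(\calD Z+Z\delta\xi)^{\wedge}_\la\,d\la .
\end{equation}
In this case $\widehat Z$ will denote the version with locally absolutely
continuous paths. The point of the next lemma is that $\xi$, being adapted,
can be truncated by a stopping time, so that neither its moments nor its
derivatives appear.

\begin{lemma}\label{L-adm}
Assume {\rm(H2)} and let $Z\in\calC_q(X)$, $q>1$. If there is a constant $N$
such that, for every $\la$, $Z_\la=0$ almost surely on $\{|\xi_\la|_H>N\}$,
then $Z$ is admissible.
\end{lemma}

\begin{proof}
Let $\eta_\la$ be $\xi_\la$ stopped when $t\to|\pi_t\xi_\la|_H$ first reaches
$N+1$. On $\{|\xi|_H\le N\}$ we have $\eta=\xi$ and $\delta\eta=\delta\xi$. On
the complement, $Z$ and $\nabla Z$ vanish. Hence
$$
\calD Z+Z\delta\xi=Z'-\nabla_\eta Z+Z\delta\eta .
$$
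Each term on the right is integrable on $J\times W$, because $|\eta|_H\le N+1$
and the moments of $\delta\eta_\la$ are bounded in $\la$.

Taking coordinates, we may suppose that $Z$ is real. Replacing it by
$n\tanh(Z/n)$ and using dominated convergence, we may also suppose that it is
bounded. Let $f$ be cylindrical and $C_b^\infty$. Then $f\circ U\in\calC_p$
and $(f\circ U)'=\nabla_\xi(f\circ U)$, by the definition of $\xi$. The
function $\la\to E[Z\,f\circ U]$ is $C^1$, and (\ref{dual}), applied to
$Z\,f\circ U$ and $\eta$, gives
$$
\frac d{d\la}E[Z\,f\circ U]=E[Z'f\circ U+Z\nabla_\eta(f\circ U)]
=E[(Z'-\nabla_\eta Z+Z\delta\eta)\,f\circ U].
$$
Integrating from $a$ to $b$, we obtain (\ref{transp}) tested against $f$.
\end{proof}

Let $O(x)\subset I$ be a random open set. A \emph{version on $O$} of a family
of random variables is a process, defined for $\la\in O(x)$, which for each
$\la$ agrees with the given variable almost surely on $\{\la\in O\}$. Two
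continuous versions agree almost surely on the whole intersection of their
domains, since they do at its rational points. Continuous versions on
countably many open sets can therefore be glued together.

\begin{lemma}\label{L-quot}
Let $G\ge0$ be such that $G$ and $G^2$ are admissible, and put
$$
O_G=\{\la\in I:\ \widehat G_\la>0,\ (G^2)^\wedge_\la>0\}.
$$
For each $\la$, the events $\{\la\in O_G\}$ and $\{G_\la\circ V_\la>0\}$ agree
almost surely. On $O_G$, $L$ has a positive, locally absolutely continuous
version with $L'=LS$. If $F\in\calC_q(X)$ and $GF$ is admissible, then
$F\circ V$ has on $O_G$ a locally absolutely continuous version with
derivative $(\calD F)\circ V$.
\end{lemma}

\begin{proof}
The first claim holds because $L_\la>0$ almost surely. The versions are
$$
L=\frac{(\widehat G)^2}{(G^2)^\wedge},\qquad
F\circ V=\frac{(GF)^\wedge}{\widehat G}.
$$
Put $\psi=(\calD G/G)\circ V$. By (\ref{transp}) and the Fubini theorem we
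have, almost surely and almost everywhere on $O_G$,
\begin{gather*}
(\log\widehat G)'=\psi+S,\qquad(\log(G^2)^\wedge)'=2\psi+S,\\
((GF)^\wedge)'=(\psi+S)(GF)^\wedge+\widehat G\,(\calD F)\circ V .
\end{gather*}
The two derivatives follow.
\end{proof}

When $u$ is smooth, we call a random open set $O$ \emph{regular} if
$\mu\{\la\in O\}=1$ for each $\la\in I$ and if, for every smooth family $F$
with values in any $X$, $F\circ V$ has on $O$ a locally absolutely continuous
version with derivative $(\calD F)\circ V$.

\begin{lemma}\label{L-boot}
Let $u$ be smooth and satisfy {\rm(H)}, and let $O$ be regular. Then the
above versions are almost surely $C^\infty$ on $O$. Moreover $L$ has a
positive $C^\infty$ version on $O$, which satisfies {\rm(\ref{exp})} whenever
$[a,b]\subset O$.
\end{lemma}

\begin{proof}
Let $A$ and $y$ be the continuous versions of $\nabla u\circ V$ and
$u'\circ V$. Almost surely, $I_H+A_\la$ is invertible and satisfies
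(\ref{carl}) at all rational points of $O$. This bound is locally uniform, so
$I_H+A_\la$ is invertible on the whole of $O$. For smooth $F$, the families
$F'$ and $\nabla F$ are smooth, and almost everywhere on $O$
$$
(F\circ V)'=F'\circ V-(\nabla F\circ V)(I_H+A)^{-1}y .
$$
If the versions attached to all smooth families are $C^k$, the right hand
side is $C^k$, and so they are all $C^{k+1}$. This applies in particular to
$\log L=(\delta u+\frac12|u|_H^2)\circ V$. Its derivative equals $S$ almost
everywhere, by Theorem \ref{T-first} and the Fubini theorem.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{T-main}
Assume {\rm(H2)}. There is a random set $\Sigma$, closed in $I$, such that
$\mu\{\la\in\Sigma\}=0$ for every $\la$, hence almost surely of Lebesgue
measure zero, with the following properties.
\begin{enumerate}
\item $L$ has a positive version on $I\setminus\Sigma$ such that, for almost
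every $x$ and all $[a,b]\subset I\setminus\Sigma(x)$,
$$
L_b(x)=L_a(x)\exp\int_a^b
E\big[\delta\big((I_H+\nabla u_\la)^{-1}u'_\la\big)\,\big|\,U_\la=x\big]\,d\la,
$$
the integral being absolutely convergent.
\item If $F\in\DD_{q,1}$, $q>1$, is bounded, then $E[F|U_\la=x]$ has a locally
absolutely continuous version on $I\setminus\Sigma$, with derivative
$-E[\nabla_{\xi_\la}F|U_\la=x]$.
\item If $u$ is smooth, then $I\setminus\Sigma$ is regular. In particular
$L_\la(x)$ and $E[F_\la|U_\la=x]$, for any smooth family $F$, have versions
which are almost surely $C^\infty$ on $I\setminus\Sigma(x)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\phi\in C_c^\infty(\R)$ be non-negative and positive on $[0,1]$. Put
$$
G_n=\phi\Big(\frac{\|\nabla u\|_2^2+|u'|_H^2}n\Big).
$$
This is a bounded element of $\calC_p$, and by (\ref{carl}) $|\xi|_H$ is
bounded by a constant on $\{G_n\ne0\}$. By Lemma \ref{L-adm}, $G_n$ and
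$G_n^2$ are admissible. So is $G_nF$, if $F$ is as in the second claim or if
$u$ and $F$ are smooth. Define $\Sigma=I\setminus\bigcup_nO_{G_n}$. For fixed
$\la$, $G_{n,\la}\circ V_\la$ is almost surely positive for large $n$, hence
$\la\notin\Sigma$ almost surely. The three claims follow by gluing the
versions given by Lemma \ref{L-quot} and by applying Lemma \ref{L-boot}.
\end{proof}

\section{\bf Applications to the size of the singular set}\label{S-Dim}

\noindent
In this section $u$ is smooth and satisfies (H). We first represent the
singular set as the zero set of a process defined on the whole of $I$. Put
$$
R=1+|u'|_H^2+(\log\rho)^2,\qquad
\Gamma=R^{-1}\exp\big(-\tfrac12\|\nabla u\|_2^2\big).
$$
The families $R$, $\Gamma$ and $\log\Gamma$ are smooth. We have $\Gamma\le1$
and, by (\ref{carl}), $\Gamma|\xi|_H\le\sqrt e/2<1$. Consequently
\begin{equation}\label{Y}
|\calD\Gamma|\le Y:=|(\log\Gamma)'|+|\nabla\log\Gamma|_H,
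\end{equation}
and $Y$ has moments of all orders on every $J\times W$.

\begin{proposition}\label{P-gamma}
The family $\Gamma\circ V$ has a continuous version $\gamma$ on $I$, and almost
surely
\begin{equation}\label{gam}
|\gamma_b-\gamma_a|\le\int_a^bY_\la\circ V_\la\,d\la\qquad\text{for all }a<b.
\end{equation}
The set $\{\gamma>0\}$ is regular, and any regular set is almost surely
contained in it.
\end{proposition}

\begin{proof}
Choose smooth functions $\vartheta_n$, vanishing on $(-\infty,1/n]$ and
positive elsewhere, with $0\le\vartheta_n'\le1$ and $|\vartheta_n(y)-y|\le2/n$
for $y\ge0$. Put $G_n=\rho\,\vartheta_n(\Gamma)$. On $\{\Gamma\ge1/n\}$ the
quantities $\|\nabla u\|_2^2$, $|u'|_H^2$ and $\log\rho$ are bounded, and $G_n$
is a smooth, compactly supported function of them. Hence $G_n$ is a smooth
family, and Lemma \ref{L-adm} shows that $G_nF$ is admissible for every
smooth $F$.

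Since $L\,\rho\circ V=1$, the process $\widehat G_n$ is a version of
$\vartheta_n(\Gamma)\circ V$ which is locally absolutely continuous on all of
$I$. Theorem \ref{T-main} identifies its derivative, on a set of full
measure, as $(\vartheta_n'(\Gamma)\calD\Gamma)\circ V$. By (\ref{Y}),
$\widehat G_n$ satisfies (\ref{gam}). Looking at rational $\la$, we see that
the $\widehat G_n$ converge uniformly to a version $\gamma$ of $\Gamma\circ V$
and that $\widehat G_n=\vartheta_n(\gamma)$. This proves (\ref{gam}).

As $\rho$ is bounded below on $\{\Gamma\ge1/n\}$, we have
$(G_n^2)^\wedge\ge c_n(\widehat G_n)^2$ with $c_n>0$. Therefore
$O_{G_n}=\{\gamma>1/n\}$, and $\{\gamma>0\}$ is regular by Lemma \ref{L-quot}.
On any regular set, $\log\Gamma\circ V$ has a finite continuous version. Its
exponential must be $\gamma$, which is thus positive there.
\end{proof}

From now on we take $\Sigma=\{\gamma=0\}$, the complement of the largest
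regular set. We denote by $\overline{\dim}$ the upper Minkowski dimension,
which dominates the Hausdorff dimension.

\begin{theorem}\label{T-size}
Let $u$ be smooth and satisfy {\rm(H)}.
\begin{enumerate}
\item Suppose that $E\int_J|\xi_\la|_H^q\,d\la<\infty$ for some $q>1$ and
every $J$. Then $L$ has a locally absolutely continuous version on $I$, whose
zero set is almost surely $\Sigma$. If also
$E\int_J\rho_\la|\delta\xi_\la|\,d\la<\infty$ for every $J$, then $\Sigma$ is
almost surely empty.
\item Suppose that, for a given $J$, some $r>1$ and some $\theta>0$,
$$
E\int_J\Big(\rho_\la^r+\rho_\la\exp\frac\theta2\|\nabla u_\la\|_2^2\Big)d\la
<\infty .
$$
Then almost surely $\Sigma\cap J$ is empty if $\theta>1$, and
$\overline{\dim}(\Sigma\cap J)\le1-\theta$ if $\theta\le1$.
\end{enumerate}
\end{theorem}

\begin{proof}
In the first case $\xi$ and $\delta\xi$ belong to $L^q(J\times W)$. The
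computation of Lemma \ref{L-adm} is then valid with $\eta=\xi$, for almost all
$\la$ and every smooth $Z$. Thus all smooth families are admissible. Lemma
\ref{L-quot}, with $G=1$, shows that $L$ has a locally absolutely continuous
version and that $\{L>0\}$ is regular. Conversely, this version is positive
on any regular set by Lemma \ref{L-boot}. Under the additional hypothesis $S$
is almost surely locally integrable, and the equation $L'=LS$ prevents $L$
from vanishing.

In the second case, the H\"older inequality gives
$E\int_J(Y\circ V)^q\,d\la=E\int_J\rho Y^q\,d\la<\infty$ for all $q$. By
(\ref{gam}), $\gamma$ is almost surely H\"older continuous on $J$ of every
order less than one. For $0<s<\theta$ we also have
$$
E\int_J\gamma_\la^{-s}\,d\la
\le\Big(E\int_J\rho\,e^{\theta\|\nabla u\|_2^2/2}\,d\la\Big)^{s/\theta}
\Big(E\int_J\rho\,R^{s\theta/(\theta-s)}\,d\la\Big)^{1-s/\theta}<\infty .
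$$
Since $\gamma$ vanishes on $\Sigma$, it follows that, almost surely on
$\{\Sigma\cap J\ne\emptyset\}$,
$$
\int_J\operatorname{dist}(\la,\Sigma\cap J)^{-s}\,d\la<\infty
\qquad\text{for all }0<s<\theta .
$$
This is impossible if $\theta>1$. If $\theta\le1$, it implies that the
$\eps$-neighborhood of $\Sigma\cap J$ has measure $O(\eps^s)$, whence
$\overline{\dim}(\Sigma\cap J)\le1-s$.
\end{proof}

In view of Remark \ref{R-old}, the first part has the following consequence.

\begin{corollary}
Let $u$ be smooth and satisfy {\rm(H)}. If {\rm(\ref{old})} holds with some
exponent $p>1$ on all compact subintervals of $I$, then $L_\la(x)$ and
$E[F_\la|U_\la=x]$, for any smooth family $F$, have versions which are almost
surely $C^\infty$ on $I$.
\end{corollary}

In the linear model the second part yields a critical signal to noise ratio.

\begin{corollary}\label{C-snr}
Let $u\in\DD(H)$ be adapted, with $|u|_H\in L^\infty(\mu)$, and let
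$u_\la=\la u$, $\la\in\R$. Suppose that, for some $\la_c>0$,
\begin{equation}\label{expm}
E\exp\big(\tfrac12\la_c^2\|\nabla u\|_2^2\big)<\infty .
\end{equation}
Then almost surely $\Sigma\cap[-\la_c,\la_c]=\emptyset$, and
$\overline{\dim}(\Sigma\cap[-\La,\La])\le1-\la_c^2/\La^2$ for all $\La>\la_c$.
\end{corollary}

\begin{proof}
Since $u$ is bounded, (H) holds and all the moments of $\rho_\la$ are locally
bounded in $\la$. For any $\La>0$, the second part of Theorem \ref{T-size}
thus applies on $[-\La,\La]$ with any $\theta<\la_c^2/\La^2$. It suffices to
use rational $\La$ and $\theta$, and to recall that the two fixed points
$\pm\la_c$ are almost surely outside $\Sigma$.
\end{proof}

\section{\bf Optimality of the threshold and of the dimension}\label{S-Ex}

\noindent
To reach the bounds of Corollary \ref{C-snr} we need a bounded drift which
amplifies a perturbation at nearly the rate allowed by (\ref{carl}). We use a
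folded form of the linear feedback recursion of Schalkwijk and Kailath
\cite{SK}. The idea of limiting the amplitude of this recursion by a periodic
reduction appears, for another purpose, in Ben-Yishai and Shayevitz
\cite{BS}. The amplifier is switched off at a rate chosen to give
(\ref{expm}), and the values of $\la$ for which it is never switched off
contain a Cantor set.

\begin{theorem}\label{T-ex}
Let $0<\la_c<\La$ and $\eps>0$. There is a bounded, adapted $u\in\DD(H)$
satisfying {\rm(\ref{expm})} with the following properties. The density
$L_\la$ associated with $I_W+\la u$ has a positive version which is
continuous in $\la$. With positive probability, there is a non-empty compact
set $K\subset[\La,\La+\eps]$, of Hausdorff dimension at least
$1-\la_c^2/\La^2-\eps$, such that $\la\to L_\la$ has infinite variation on
every open interval meeting $K$. In particular $K\subset\Sigma$.
\end{theorem}

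\begin{proof}
By scaling we may suppose that $\La=1$. Put $\theta=\la_c^2<1$.

\smallskip\noindent\emph{Step 1: construction.}
Fix $\sigma$ with $\theta<\sigma<\min(1,\theta+\eps)$, and then $\beta\in(0,1)$
with $\theta\beta^2<\sigma\log(1+\beta^2)$. For an integer $m$, put
$$
\kappa=\sqrt{1+\beta^2},\qquad M=\kappa^m,\qquad b=M^{-\sigma},\qquad
N=\lfloor Mb/2\rfloor-1 .
$$
We fix $m$ so large that
\begin{equation}\label{const}
6b\,e^{\theta\beta^2m/2}<1,\qquad N\ge2,\qquad
\frac{\log N}{\log2M}>1-\theta-\eps .
\end{equation}
In particular $b<1/6$ and $Mb\ge6$. For $k\ge0$, let
$$
\ell_k=32(Mb+1)(k+1)^2,\qquad s_k=\ell_ke^{\sqrt k},\qquad
j(k)=\Big\lfloor\frac{k-k^{3/4}}m\Big\rfloor .
$$
Let $T_k$ be the convolution of $\operatorname{dist}(\cdot,\ell_k\ZZ)$ with a
fixed smooth probability density supported in $[-1,1]$. Then
$0\le T_k\le\ell_k$ and $|T_k'|\le1$, and $|T'_k|=1$ outside
$A_k=\frac12\ell_k\ZZ+[-1,1]$. Each derivative of $T_k$ is bounded uniformly in
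$k$. Let $\chi:\R\to[0,1]$ be smooth and $1$-periodic, equal to one on $[0,b]$
and to zero outside $(-b,2b)+\ZZ$.

Let $t_k=\frac12(1-2^{-k})$. Take unit vectors $e_0,e_1,\dots,e_\infty$ of $H$
whose densities are constant on $[t_0,t_1],[t_1,t_2],\dots,[\frac12,1]$
respectively and vanish elsewhere. The variables $w_k=\delta e_k(w)$ are
independent standard Gaussians. Define
$$
Z_0=w_0,\qquad Z_{k+1}=\kappa^{-1}T_k(Z_k)+s_{k+1}w_{k+1},\qquad
\Pi_n=\prod_{i=1}^n\chi(Z_{mi}),
$$
with $\Pi_0=1$. Finally, let $u=\sum_{0\le k\le\infty}\vp_ke_k$, where
$$
\vp_0=-D,\qquad
\vp_{k+1}=-\frac{\beta^2}{\kappa s_{k+1}}\,\Pi_{j(k)}T_k(Z_k),\qquad
\vp_\infty=\sum_{n\ge1}c_n\Pi_n .
$$
Here $c_n=(n^3s_{mn})^{-1}$, and the constant $D\ge1/\eps$ will be fixed in
Step 3. The field $u$ is adapted because $mj(k)\le k$. It is bounded because
$|\vp_k|\le e^{-\sqrt k}$ for $1\le k<\infty$.

\smallskip\noindent\emph{Step 2: smoothness and exponential moment.}
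We shall use twice the following fact. If $A\subset\R$ is $\tau$-periodic, of
measure $\alpha$ per period, and if $\zeta$ is Gaussian with standard deviation
at least $\tau$, then
\begin{equation}\label{per}
\operatorname{Prob}\{\zeta\in A\}\le2\alpha/\tau .
\end{equation}
Indeed, the periodization of a unimodal density is at most $1/\tau$ plus the
maximum of that density. Let $\nu=\sup\{n:\Pi_n\ne0\}$. Successive
conditioning and (\ref{per}) give
\begin{equation}\label{tail}
\mu\{\nu\ge n\}\le(6b)^n .
\end{equation}

Since $\nabla Z_k$ is orthogonal to $e_{k+1}$, we have
$|\nabla Z_{k+1}|_H^2\le\kappa^{-2}|\nabla Z_k|_H^2+s_{k+1}^2$. By induction,
$$
|\nabla Z_k|_H\le\kappa s_k/\beta .
$$
More generally $\|\nabla^rZ_k\|_2\le C_rs_k^r$ for all $r\ge1$. Indeed, if this
holds for the orders less than $r$, the chain rule gives
$\|\nabla^rZ_{k+1}\|_2\le\kappa^{-1}\|\nabla^rZ_k\|_2+C_r's_k^r$, and
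$\kappa>1$. It follows that $\|\nabla^r\Pi_n\|_2\le C_r(ns_{mn})^r$ and
$\|\nabla^r\vp_{k+1}\|_2\le\exp(C_r\sqrt{k+1})$. By locality, these derivatives
vanish almost surely on $\{\nu<n\}$ and on $\{\nu<j(k)\}$ respectively. In view
of (\ref{tail}), the series defining $\vp_\infty$ and $u$ converge absolutely
in every Sobolev norm. Thus $u\in\DD(H)$.

The choice of $c_n$ makes $\nabla\vp_\infty$ bounded. As
$\sqrt k-\sqrt{mj(k)}\ge k^{1/4}/2$, we have
$$
|\nabla\vp_{k+1}|_H\le\beta+C\ell_k\,j(k)\frac{s_{mj(k)}}{s_{k+1}}
\le\beta+C(k+1)^3e^{-k^{1/4}/2}.
$$
The last term is summable, and at most $m\nu+C(1+\nu^{3/4})$ indices $k$
satisfy $j(k)\le\nu$. Therefore
$$
\|\nabla u\|_2^2\le\beta^2m\nu+C(1+\nu^{3/4}).
$$
Now (\ref{expm}) follows from (\ref{tail}) and the first condition in
(\ref{const}).

\smallskip\noindent\emph{Step 3: expansion in $\la$.}
Put $x_k=\delta e_k(x)$. The equation $x=w+\la u(w)$ can be solved
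recursively, which defines $V_\la(x)$ for all $\la$ and $x$. The functions
$z_k(\la)=Z_k(V_\la(x))$ are smooth, depend only on $x_0,\dots,x_k$, and
satisfy
\begin{equation}\label{rec}
z_0=x_0+D\la,\qquad
z_{k+1}=\frac{1+\la\beta^2\,\Pi_{j(k)}\circ V_\la}{\kappa}\,T_k(z_k)
+s_{k+1}x_{k+1}.
\end{equation}
Let $Q_0=[1,1+b/D]$ and $\kappa_\pm=2^{\pm1/m}\kappa$; note that $\kappa_->1$.
Consider a subinterval of $Q_0$ on which $\Pi_{j(k)}\circ V_\la=1$,
$z_k\notin A_k$ and $|z_k'|\ge D\kappa_-^k$. On this subinterval
$$
z'_{k+1}=\pm\Big(\kappa+\frac{(\la-1)\beta^2}\kappa\Big)z'_k
+\frac{\beta^2}\kappa T_k(z_k),
$$
so that $|z'_{k+1}/z'_k|$ differs from $\kappa$ by at most
$(1+\ell_k\kappa_-^{-k})/D$. The sequence $\ell_k\kappa_-^{-k}$ is bounded. We
can therefore fix $D$ so large that, for every $k$ and on every such
subinterval,
\begin{equation}\label{gain}
\kappa_-|z'_k|\le|z'_{k+1}|\le\kappa_+|z'_k| .
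\end{equation}

\smallskip\noindent\emph{Step 4: the Cantor set.}
We work on the event $\Omega_0=\{z_0(Q_0)\cap A_0=\emptyset\}$, which has
positive probability. We construct disjoint compact intervals
$Q\subset Q_0$, called cells of generation $n$, which are determined by
$x_0,\dots,x_{mn}$ and have the following properties:
\begin{itemize}
\item $\Pi_n\circ V_\la=1$ and $D(M/2)^n\le|z'_{mn}|\le D(2M)^n$ on $Q$;
\item $z_{mn}(Q)$ has length $b$ and does not meet $A_{mn}$.
\end{itemize}
The only cell of generation zero is $Q_0$. A cell $Q$ of generation $n$ is
called fertile if $z_{k+1}(Q)\cap A_{k+1}=\emptyset$ for all $k$ with
$mn\le k<m(n+1)$. For these $k$ we have $j(k)\le n$. By induction,
(\ref{gain}) holds on $Q$ up to and including the first $k$ for which the
condition fails.

If $Q$ is fertile, $z_{m(n+1)}$ maps it monotonically onto an interval of
length at least $Mb/2$. This interval contains at least $N$ intervals
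$[i,i+1]$, $i\in\ZZ$. For the $N$ smallest such $i$, we declare the preimages
of $[i,i+b]$ to be cells of generation $n+1$. They have the required
properties. The cells which are not fertile have no descendants.

If no failure has occurred before the index $k$, then $z_{k+1}(Q)$ is the
translate by $s_{k+1}x_{k+1}$ of an interval of length at most $2Mb$ which is
determined by $x_0,\dots,x_k$. By (\ref{per}), the conditional probability
that it meets $A_{k+1}$ is at most
$$
\frac{2(2Mb+2)}{\ell_{k+1}/2}=\frac1{4(k+2)^2}.
$$
Let $y_n$ be the number of cells of generation $n$, divided by $N^n$. Then
$y_0=1$, the sequence $(y_n)$ is non-increasing, and
$$
E[y_n-y_{n+1}\,|\,\Omega_0]\le\sum_{mn\le k<m(n+1)}\frac1{4(k+2)^2}.
$$
Hence $E[\lim y_n|\Omega_0]\ge3/4$, and the event
$\Omega_1=\Omega_0\cap\{\lim y_n>0\}$ has positive probability.

On $\Omega_1$, spread the mass $N^{-n}$ uniformly over each cell of generation
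$n$. Let $\varpi$ be a weak limit point of these measures and $K$ its support.
Then $\varpi\ne0$, it is carried by the cells of each generation $n$, and it
gives each of them a mass at most $N^{-n}$. These cells have length at least
$r_n=bD^{-1}(2M)^{-n}$, so an interval of length $r_n$ has mass at most
$3N^{-n}$. By the mass distribution principle, the Hausdorff dimension of $K$
is at least $\log N/\log2M>1-\theta-\eps$.

\smallskip\noindent\emph{Step 5: infinite variation.}
Let $f(\la)=\vp_\infty(V_\la(x))$. On a fertile cell of generation $n$,
$\chi(z_{m(n+1)})$ takes both values $0$ and $1$. Hence $f$ takes there the
value $c_1+\dots+c_n$ and a value at least $c_1+\dots+c_{n+1}$. The lengths of
the cells tend to zero uniformly, and a cell of positive $\varpi$-measure is
fertile. An open interval meeting $K$ therefore contains at least $cN^n$
fertile cells of generation $n$, for some $c>0$ and all large $n$. Since
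$N^nc_{n+1}\to\infty$, the variation of $f$ on this interval is infinite.

By (\ref{dens}),
$$
\log L_\la(x)=\sum_{0\le k\le\infty}
\Big(\la x_k\vp_k(V_\la(x))-\frac{\la^2}2\vp_k(V_\la(x))^2\Big).
$$
As $\sum_{k<\infty}|x_k|e^{-\sqrt k}<\infty$ almost surely, the series
converges locally uniformly in $\la$ and defines a continuous version. It has
the form $\Theta(\la)+x_\infty\la f(\la)$, where $\Theta$, $f$ and the cells do
not depend on $x_\infty$. Fix $(x_k,k<\infty)$ in $\Omega_1$ and an open
interval with positive rational endpoints which meets $K$. On this interval
$\la f(\la)$ has infinite variation, so $\log L$ has finite variation for at
most one value of $x_\infty$. There are countably many such intervals, and
$x_\infty$ is an independent Gaussian variable. Thus, almost surely on
$\Omega_1$, $\log L$ has infinite variation on all of them. The same is true of
$L$, which is continuous and positive.
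\end{proof}

\begin{remark}
The example also shows that no exponent $q<1$ can be used in (\ref{old}), even
for smooth and bounded drifts, if $\delta\xi_\la$ is read as an It\^o integral.
Take $\La=1$ and choose $\la_c$ and $\eps$ with $q(1+\eps)^2<\la_c^2<1$. Then
(\ref{carl}), (\ref{expm}) and the Burkholder and H\"older inequalities give
$E\int_0^{1+\eps}(1+\rho_\la)|\delta\xi_\la|^q\,d\la<\infty$. Nevertheless,
with positive probability, $L$ has infinite variation on $[0,1+\eps]$.
\end{remark}

\end{document}
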